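\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{rem}[dfn]{Remark}

\newcommand{\Nom}{\mathbf{Nom}}
\newcommand{\dia}{\diamondsuit}
\newcommand{\Kmodel}{\mathfrak{M}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\vlt}{\mathsf{lt}}
\newcommand{\vgt}{\mathsf{gt}}
\newcommand{\veq}{\mathsf{eq}}
\newcommand{\dif}{\mathsf{dif}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\room}{\mathsf{room}}
\newcommand{\dig}{\mathsf{dig}}
\newcommand{\one}{\mathsf{one}}
\newcommand{\Same}{\mathrm{Same}}
\newcommand{\Bit}{\mathrm{Bit}}
\newcommand{\Num}{\mathrm{Num}}
\newcommand{\Loc}{\mathrm{Loc}}
\newcommand{\Ax}{\mathrm{Ax}}
\newcommand{\Min}{\mathrm{Min}}
\newcommand{\Max}{\mathrm{Max}}
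\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\atroot}{@_{i_0}@_{a_0}}

\title{Nested Satisfaction Operators and the Size of Tableau Proofs in Two-Dimensional Hybrid Product Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nishimura gave a complete cut-free tableau calculus for two-dimensional hybrid product logic. We show that adding cut shortens its proofs non-elementarily, and that no fixed bound on the nesting of satisfaction operators in cut formulae recovers this speed-up, whatever their modal depth. We construct valid formulae $\beta_n$ of polynomial size, without nominals or satisfaction operators, which have tableaux with cut of size $2^{O(n)}$. If the nesting is bounded by a sufficiently large constant $r$, then for large $n$ the least size of a proof of $\beta_n$ is a tower of twos of height $n-2^{\Theta(r)}$. Nesting $\Theta(\log n)$ is necessary and sufficient for proofs of $\beta_n$ of elementary size.
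\end{abstract}

\section{Introduction}
\label{secintro}

A hybrid language can name the worlds of a Kripke model. The names are called nominals, and for each nominal $i$ the satisfaction operator $@_i$ moves the evaluation to the world named $i$. Two-dimensional hybrid product logic (HPL), introduced by Sano \cite{sano}, is interpreted on pairs of worlds and has nominals for each coordinate.

In one dimension, nesting satisfaction operators adds no expressive power. A subformula $@_i\varphi$ has the same truth value everywhere, so a case distinction moves it to the outside. Two dimensions are different. Take a table of weather reports, indexed by days and cities, and let $p$ mean ``it rains'' and $i$ mean ``it is Monday.'' The truth of $@_i p$ still depends on the city, so we cannot move it out of the modality ``in some neighbouring city.'' This loss of globality is pointed out in \cite[Section 1]{nishimura}. It allows a formula to forget one coordinate while keeping the other, and to do so again and again. We show that this ability has a very large effect on the length of proofs.

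Sano \cite{sano} axiomatized HPL in Hilbert style. Building on \cite{bolander}, Nishimura \cite{nishimura} constructed an internalized tableau calculus without a cut rule and proved its completeness directly. Cut is therefore admissible in it. For products of ordinary modal logics, labelled sequent calculi with admissible cut were given by Elbl \cite{elbl}. One would like to improve Nishimura's theorem to a quantitative one, saying that cuts can be avoided at elementary cost. Failing that, one might hope that a simple class of cuts suffices, such as the cuts on modal formulae or on formulae without nested satisfaction operators.

We show that neither improvement is possible. Let $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$. We construct valid formulae $\beta_n$ of size polynomial in $n$ which contain no nominals and no satisfaction operators. Let $s_r(n)$ be the least size of a tableau proof of $\beta_n$ whose cut formulae nest at most $r$ satisfaction operators. There is no restriction on their modal depth or on the nominals they mention. For each fixed $r\geq4$ and all large $n$, we prove
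\[
 \tow\bigl(n-12^{r+2}\bigr)\;<\;s_r(n)\;\leq\;\tow\bigl(n+3-\lceil(3/2)^{\lfloor r/2\rfloor-1}\rceil\bigr).
\]
The lower bound holds for every $r\geq0$ and $n\geq12^{r+2}$, and so it covers cut-free tableaux. On the other hand, nesting $O(\log n)$ gives proofs of size $2^{O(n)}$. Thus, for these formulae, the number of exponentials saved is itself exponential in the nesting.

The closest result on products is that of G\"oller, Jung and Lohrey \cite{gjl}, who proved that satisfiability in $\mathbf K\times\mathbf K$, the modal fragment of HPL, is non-elementary. A complexity bound of this kind affects calculi with and without cut alike, and does not separate them. We borrow from that work the idea of comparing nested binary counters across the two dimensions. For one-dimensional modal logics, exponential lower bounds and separations for Hilbert systems are due to Hrube\v s \cite{hrubes} and Je\v r\'abek \cite{jerabek}.

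For first-order logic, non-elementary speed-up by cut is due to Statman \cite{statman} and Orevkov \cite{orevkov}. Our short proofs adapt Gentzen's way of reducing induction on an exponential to induction on its exponents \cite{gentzen} (see also \cite{pudlak}). The new task is to express the induction formulae without binders and with few satisfaction operators. The lower bound differs more from the first-order case. There the cost of cut elimination is bounded in terms of the quantifier structure of the cut formulae \cite{gerhardy}, whereas our cut formulae may alternate boxes and diamonds arbitrarily often, even when $r=0$. We use a game in the style of Pudl\'ak and Buss \cite{pudlakbuss}, and a backtracking argument of the kind familiar from the $\varepsilon$-substitution method and from \cite{coquand}. The main point is that arbitrarily many modal alternations can be removed at once when they range over few worlds.

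Sections \ref{secsemantics} and \ref{sectableau} recall the semantics and the calculus. Section \ref{secformulae} defines $\beta_n$. The upper bound is proved in Section \ref{secupper} and the lower bound in Section \ref{seclower}.

\section{Kripke Semantics of Hybrid Product Logic}
\label{secsemantics}

\begin{dfn}
Let $\Nom_1$ and $\Nom_2$ be disjoint countably infinite sets of nominals. The formulae of HPL are given by
\[
 \varphi\Coloneqq p\mid i\mid a\mid\neg\varphi\mid\varphi\land\varphi\mid\dia_1\varphi\mid\dia_2\varphi\mid @_i\varphi\mid @_a\varphi,
\]
where $p$ is a propositional variable, $i\in\Nom_1$ and $a\in\Nom_2$. We put $\varphi\to\psi\coloneqq\neg(\varphi\land\neg\psi)$ and $\square_t\varphi\coloneqq\neg\dia_t\neg\varphi$, and define $\leftrightarrow$ as usual. The \emph{size} of a formula is its number of symbols, each variable or nominal counting as one. Its \emph{$@$-depth} is the largest number of satisfaction operators on a path of its syntax tree.
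\end{dfn}

The letters $i,j$ range over $\Nom_1$, and $a,b$ over $\Nom_2$.

\begin{dfn}
A \emph{product model} consists of Kripke frames $(W_1,R_1)$ and $(W_2,R_2)$, a set $V(p)\subseteq W_1\times W_2$ for each variable $p$, and worlds $i^V\in W_1$ and $a^V\in W_2$ for the nominals. Variables and Boolean connectives are evaluated at \emph{points} $(x,y)\in W_1\times W_2$ as usual, and
\begin{align*}
 (x,y)\models i&\quad\text{iff}\quad x=i^V,\\
 (x,y)\models\dia_1\varphi&\quad\text{iff}\quad(x',y)\models\varphi\text{ for some }x'\text{ with }xR_1x',\\
 (x,y)\models @_i\varphi&\quad\text{iff}\quad(i^V,y)\models\varphi.
\end{align*}
The clauses for $a$, $\dia_2$ and $@_a$ act in the same way on $y$. A formula is \emph{valid} if it holds at all points of all product models.
\end{dfn}

\section{Internalized Tableau with Cut}
\label{sectableau}

\begin{dfn}[\cite{nishimura}, Section 3]
A \emph{tableau for $\varphi$} is a tree with root $\atroot\neg\varphi$, where $i_0,a_0$ do not occur in $\varphi$, whose branches are extended by the rules below. Each rule with index $1$ has a symmetric version with index $2$. The letter $s$ stands here for a nominal in $\Nom_1$ or its negation, and $\mid$ splits the branch.
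\[
\begin{array}{lrcl}
 {[\neg\neg]}&@_i@_a\neg\neg\varphi&\Rightarrow&@_i@_a\varphi\\
 {[\land]}&@_i@_a(\varphi\land\psi)&\Rightarrow&@_i@_a\varphi,\ @_i@_a\psi\\
 {[\neg\land]}&@_i@_a\neg(\varphi\land\psi)&\Rightarrow&@_i@_a\neg\varphi\mid @_i@_a\neg\psi\\
 {[\dia_1]}&@_i@_a\dia_1\varphi&\Rightarrow&@_i\dia_1j,\ @_j@_a\varphi\\
 {[\neg\dia_1]}&@_i@_a\neg\dia_1\varphi,\ @_i\dia_1j&\Rightarrow&@_j@_a\neg\varphi\\
 {[@_1]}&@_i@_a@_j\varphi&\Rightarrow&@_j@_a\varphi\\
 {[\neg @_1]}&@_i@_a\neg @_j\varphi&\Rightarrow&@_j@_a\neg\varphi\\
 {[Red_1]}&@_i@_as&\Rightarrow&@_is\\
 {[\neg_1]}&@_i\neg j&\Rightarrow&@_jj\\
 {[Id_1]}&@_i@_a\varphi,\ @_ij&\Rightarrow&@_j@_a\varphi\\
 {[Id'_1]}&@_is,\ @_ij&\Rightarrow&@_js
\end{array}
\]
The rule $[\dia_1]$ is used at most once for each premise on a branch, and its nominal $j$ must be new. We call $@_i\dia_1j$ and $@_a\dia_2b$ \emph{accessibility formulae}. A branch is \emph{closed} if it contains a formula and its negation under the same prefix $@_i@_a$, $@_i$ or $@_a$. A \emph{proof} of $\varphi$ is a finite tableau for $\varphi$ with all branches closed.
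\end{dfn}

A formula has a proof if and only if it is valid \cite[Theorems 4.5 and 5.14]{nishimura}. The following rule is clearly sound, so it yields no new theorems.

\begin{dfn}
The rule $[Cut]$ splits a branch into $@_i@_a\chi\mid @_i@_a\neg\chi$, for any $i$, $a$ and any \emph{cut formula} $\chi$. An \emph{$r$-proof} is a proof which may use $[Cut]$ with cut formulae of $@$-depth at most $r$. The prefix $@_i@_a$ is not counted in this depth. The \emph{size} of a proof is the sum of the sizes of its nodes.
\end{dfn}

\section{A Least Number Principle}
\label{secformulae}

A number below $\tow(\ell+1)$ is a string of binary digits whose positions are the numbers below $\tow(\ell)$. We say that these numbers have levels $\ell+1$ and $\ell$, respectively. The formula $\beta_n$ describes this notation, and says that a non-empty set of numbers of level $n$ has a least element.

Fix $n\geq1$. We use variables $\vlt,\vgt,\dif$ and, for $t=1,2$, the following variables, called \emph{$t$-labels}:
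\[
 \lev^t_\ell\ (0\leq\ell\leq n),\qquad\room^t_h\ (0\leq h\leq n+3),\qquad\dig^t,\qquad\one^t.
\]
There is one more $1$-label, $p$. We abbreviate
\begin{gather*}
 \veq\coloneqq\neg\vlt\land\neg\vgt,\qquad\bot\coloneqq\vlt\land\neg\vlt,\qquad\top\coloneqq\neg\bot,\\
 \langle t,\ell\rangle\varphi\coloneqq\dia_t(\lev^t_\ell\land\varphi),\qquad
 \langle t\rangle\varphi\coloneqq\dia_t(\dig^t\land\varphi),\qquad
 [t]\varphi\coloneqq\neg\langle t\rangle\neg\varphi,\\
 \Same\coloneqq[2](\veq\to(\one^1\leftrightarrow\one^2)),\\
 D^<\coloneqq[1]\dif\land\one^2\land\langle1\rangle(\veq\land\neg\one^1),\\
 D^>\coloneqq[1]\dif\land\neg\one^2\land\langle1\rangle(\veq\land\one^1).
\end{gather*}

\begin{dfn}
Let $\Loc_n$ be the conjunction of the following formulae, for $\{t,u\}=\{1,2\}$:
\begin{enumerate}[(L1)]
 \item $(q\to\square_uq)\land(\neg q\to\square_u\neg q)$, for each $t$-label $q$;
 \item $\room^t_{h'}\to\room^t_h\land\square_t\room^t_h$, for $h<h'\leq n+3$;
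 \item $\room^t_{\ell+1}\land\lev^u_\ell\to\langle t,\ell\rangle\veq$, for $\ell\leq n$;
 \item $\lev^t_{\ell+1}\to[t]\lev^t_\ell\land(\lev^u_\ell\to\langle t\rangle\veq)$, for $\ell<n$;
 \item $\neg(\vlt\land\vgt)\land(\lev^1_0\land\lev^2_0\to\veq)$;
 \item for $\ell<n$, the implication from $\lev^1_{\ell+1}\land\lev^2_{\ell+1}$ to the conjunction of
 \begin{gather*}
  \veq\to[1]\Same,\qquad\vlt\to\langle2\rangle D^<,\qquad\vgt\to\langle2\rangle D^>,\\
  [1]\bigl(\langle2\rangle(\dif\land\vgt)\to\Same\bigr).
 \end{gather*}
\end{enumerate}
For a formula $A$, put
\[
 \Min_\ell(A)\coloneqq\langle1,\ell\rangle A\to\langle2,\ell\rangle\bigl(\langle1,\ell\rangle(A\land\veq)\land\neg\langle1,\ell\rangle(A\land\vlt)\bigr).
\]
Define $\Max_\ell(A)$ in the same way, with $A\land\vgt$ in place of $A\land\vlt$. Finally, let
\begin{align*}
 \Ax_n&\coloneqq\bigwedge_{t=1,2}(\room^t_{n+3}\land\square_t^{n+4}\bot)\land\bigwedge_{0\leq d,e\leq n+3}\square_1^d\square_2^e\Loc_n,\\
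 \beta_n&\coloneqq\Ax_n\to\Min_n(p).
\end{align*}
\end{dfn}

The size of $\beta_n$ is $O(n^4)$. The following models explain the axioms, and they will also give the lower bound.

\begin{dfn}[intended models]
\label{defmodel}
Let $\mathfrak F$ be the frame with the following worlds:
\begin{itemize}
 \item a root $o$, which has depth $0$, value $0$ and no level;
 \item \emph{free worlds} $(d,\ell,v)$, where $d\geq1$, $0\leq\ell\leq n$, $d+\ell\leq n+3$ and $0\leq v<\tow(\ell)$;
 \item \emph{digit worlds} $(d,\ell,v,v')$, where in addition $d\geq2$, $\ell<n$ and $0\leq v'<\tow(\ell+1)$.
\end{itemize}
We call $d$ the \emph{depth}, $\ell$ the \emph{level}, $v$ the \emph{value} and $v'$ the \emph{owner}. A world of depth $d$ sees all free worlds of depth $d+1$. If it has level $\ell+1$ and value $v'$, it also sees all digit worlds $(d+1,\ell,v,v')$.

For $0\leq\theta<\tow(n)$, the model $\Kmodel_\theta$ has $\mathfrak F$ in both dimensions. A $t$-label depends only on the $t$-th coordinate:
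\begin{itemize}
 \item $\lev^t_\ell$ holds at level $\ell$, and $\room^t_h$ at depths at most $n+3-h$;
 \item $\dig^t$ holds at digit worlds, and $\one^t$ at those $(d,\ell,v,v')$ for which the binary digit of $v'$ in position $v$ is $1$;
 \item $p$ holds at the worlds $(1,n,v)$ with $v\geq\theta$.
\end{itemize}
At $(x,y)$, the variable $\vlt$ ($\vgt$) holds iff the value of $x$ is smaller (greater) than that of $y$. The variable $\dif$ holds iff $x,y$ are digit worlds with different owners, and the value of $y$ is the highest position at which the owners differ. All other variables are false.
\end{dfn}

\begin{lem}
\label{lemmodel}
The formula $\Ax_n$ holds at $(o,o)$ in every $\Kmodel_\theta$. For $1\leq J\leq n$, the number $N(J)$ of worlds of $\mathfrak F$ of depth at least $J$ is at most $2\tow(n+4-J)^4$.
\end{lem}
\begin{proof}
The root satisfies $\room^t_{n+3}$, and no depth exceeds $n+3$. Conditions (L1), (L2), (L4) and (L5) hold everywhere by construction. For (L3), a world of depth $d$ with $\room^t_{\ell+1}$ has $d+1+\ell\leq n+3$, so it sees free worlds with every value of level $\ell$. In (L6), the witness for $D^<$ or $D^>$ is the digit at the highest position where the two values differ. The other two conjuncts say that all digits agree if the values are equal, and that the digits above this position agree otherwise.

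Put $X=\tow(n+4-J)$. At most $(n+4-J)^2\leq X^2$ pairs $(d,\ell)$ have $d\geq J$, and each contributes at most $X+X^2$ worlds.
\end{proof}

\section{Upper Bound}
\label{secupper}

In this section we fix $m\geq1$ and allow cuts of $@$-depth at most $2m+2$. All constants hidden in $O$-notation are absolute. We reduce the least number principle for one level to principles for the level below. First we need a way to turn such reductions into tableaux.

\subsection{From Semantic Arguments to Tableaux}

\begin{dfn}
A \emph{claim} is a Boolean combination of formulae $@_i@_a\varphi$ in which nominals occur only as subscripts of $@$. Its nominals other than $i_0,a_0$ are its \emph{parameters}. An \emph{instance} replaces the parameters by any nominals of the same dimensions. A model \emph{satisfies} a claim if the claim is true under every interpretation of its parameters.

A finite initial part $\Theta$ of a branch is \emph{regular} if it contains $\atroot\Ax_n$ and each of its nominals is reached from $i_0$ or $a_0$ by a chain of accessibility formulae. A claim has \emph{cost} at most $c$ if, for each regular $\Theta$ and each instance $\gamma$ whose nominals occur in $\Theta$, we can close $\Theta$ extended by $\atroot\neg\gamma$ with a subtree of size at most $c$.
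\end{dfn}

Thus one cut adds an instance of a claim to a regular branch, and the cost pays for closing the other side. The \emph{basic claims} are:
\begin{itemize}
 \item $\atroot\room^t_{n+3}$, and $@_i@_a\varphi$ for each formula $\varphi$ of (L1)--(L6);
 \item $@_i@_aq\leftrightarrow @_i@_{a_0}q$ for $1$-labels $q$, and $@_i@_aq\leftrightarrow @_{i_0}@_aq$ for $2$-labels $q$.
\end{itemize}

\begin{lem}
The basic claims have cost polynomial in $n$.
\end{lem}
\begin{proof}
Let the chains leading to $i$ and $a$ have lengths $d$ and $e$. If one of these exceeds $n+3$, we close the branch using $\square_t^{n+4}\bot$. Otherwise, we apply $[\neg\dia_t]$ and $[\neg\neg]$ to $\square_1^d\square_2^e\Loc_n$ along the chains and extract the required conjunct. For a $1$-label $q$, we cut on $q$ at $i,a_0$ and carry the answer along the chain to $a$ by (L1). At each step the side branch closes at once. The case of $2$-labels is symmetric.
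\end{proof}

\begin{lem}
\label{lemuniform}
Suppose that every product model satisfying the claims $\gamma_1,\dots,\gamma_k$ satisfies the claim $\gamma$. Then there is a constant $C$, depending only on these claims, with the following property. Let $\tau$ substitute formulae for propositional variables, where these formulae contain nominals only as subscripts and contain no parameter of the given claims. If all $\tau\gamma_u$ have $@$-depth at most $2m+2$ and cost at most $c$, and they and $\tau\gamma$ have size at most $c$, then $\tau\gamma$ has cost at most $Cc$.
\end{lem}
\begin{proof}
Start with $\atroot\neg\gamma$. In a fair order, apply the tableau rules and cut, at $i_0,a_0$, on all instances of the $\gamma_u$ whose nominals occur on the branch. Stop at closed branches and at the negative side of each cut.

Suppose that some branch is never stopped. It is open and saturated, and it contains all these instances. No nominal occurs as a formula under a double prefix, so the rules for equality never apply. Take the nominals of the branch as worlds, read $R_1,R_2$ off the accessibility formulae, and make a variable $q$ true at $(i,a)$ iff $@_i@_aq$ is on the branch. The usual induction (cf.\ \cite[Lemma 5.13]{nishimura}) shows that every formula on the branch is true. Since all worlds are named, the model satisfies the $\gamma_u$ but not $\gamma$, a contradiction. By K\"onig's lemma, our tree is finite.

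Now apply $\tau$ to this fixed tree, instantiate the parameters of $\tau\gamma$, and attach the tree to the given regular branch, renaming its new nominals as necessary. If a diamond formula has already been expanded, use the old witness in place of the new one. Regularity is preserved. There are a bounded number of nodes, each of size $O(c)$, and the negative side of each cut can be closed with size at most $c$.
\end{proof}

Below, all models satisfy the basic claims, and \emph{implies} refers to such models. Each of our arguments uses a bounded number of basic claims and treats the formula $A$, if present, as a propositional variable. For varying $n,\ell,h,A$, the resulting implications are substitution instances of finitely many fixed ones. Hence a single constant $C$ in Lemma \ref{lemuniform} serves for all of them.

\subsection{Numbers in Arbitrary Models}

By the basic claims, a $t$-label is a property of worlds of $W_t$. An \emph{$\ell$-row} is a world of $W_1$ with $\lev^1_\ell$, and an \emph{$\ell$-column} is a world of $W_2$ with $\lev^2_\ell$. A \emph{digit} of a world is a successor with $\dig^t$, and its \emph{bit} is the truth value of $\one^t$. The \emph{roots} are $i_0^V$ and $a_0^V$.

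For $x\in W_1$ and $y\in W_2$, write $x<y$, $y<x$ and $x\approx y$ if $(x,y)$ satisfies $\vlt$, $\vgt$ and $\veq$, respectively. By (L5), exactly one of them holds. Write $\leq$ for ``$<$ or $\approx$,'' with $\approx$ read symmetrically. The following statement is expressed by a claim with four parameters:
\begin{description}
 \item[$\Lin_\ell$:] If $x,x'$ are $\ell$-rows, $y,y'$ are $\ell$-columns and $x\leq y\leq x'\leq y'\leq x$, then none of these four inequalities is strict.
\end{description}

For a linear order $O$, a position $\pi\in O$ and $f,g\colon O\to\{0,1\}$, write $f<_\pi g$ if $f(\pi)=0$, $g(\pi)=1$ and $f,g$ agree above $\pi$. There is at most one such $\pi$. Writing $f<g$ if there is one, we obtain a strict partial order.

\begin{lem}
\label{lemvalues}
Suppose that a model satisfies $\Lin_\ell$.
\begin{enumerate}[i)]
 \item There are a linear order $O$ and a map $\val$ from the $\ell$-rows and $\ell$-columns to $O$ such that $<$ and $\approx$ compare values. Every world with $\room^t_{\ell+1}$, in particular each root, has successors of level $\ell$ with all values in $O$.
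 \item If $\ell<n$, then $\Lin_{\ell+1}$ holds. The values of level $\ell+1$ can be taken to be functions $O\to\{0,1\}$, ordered as above, where the function $f_x$ of a row or column $x$ sends the value of each digit of $x$ to its bit.
 \item For an $(\ell+1)$-row $x$ and an $(\ell+1)$-column $y$, we have $f_x<_\pi f_y$ iff $(x,z)\models D^<$ for some digit $z$ of $y$ with value $\pi$. The same holds for $f_y<_\pi f_x$ and $D^>$.
\end{enumerate}
\end{lem}
\begin{proof}
i) By (L2) and (L3) at the roots, each row is $\approx$ to a column of the same level, and conversely. For $\ell$-columns, put $y\preceq y'$ if $y\leq x\leq y'$ for some $\ell$-row $x$. Choosing $x\approx y$ shows that $\preceq$ is reflexive and total. It is transitive, since $y\leq x\leq y'\leq x'$ gives $y\leq x'$ by $\Lin_\ell$. If $x\approx y$, then $\Lin_\ell$ also gives that $x\leq y'$ iff $y\preceq y'$, and that $y'\leq x$ iff $y'\preceq y$. Let $O$ be the quotient order, and give $x$ the value of any $y\approx x$. The last assertion is (L3).

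ii) and iii) By (L4), the digits of a row or column of level $\ell+1$ have level $\ell$ and take all values in $O$. If $x\approx y$, then by (L6) any digit of $x$ and any digit of $y$ with the same value have the same bit. Since every row and column has such a partner, the functions $f_x,f_y$ are well defined, and $x\approx y$ implies $f_x=f_y$.

Let $(x,z)\models D^<$, where $z$ is a digit of $y$ with value $\pi$. Then $f_x(\pi)=0$ and $f_y(\pi)=1$. If $w$ is a digit of $x$ with value above $\pi$, then $(w,z)\models\dif\land\vgt$, so $(w,y)\models\Same$ by (L6). Hence $f_x<_\pi f_y$. The case of $D^>$ is the same.

By (L6), therefore, $x<y$ implies $f_x<f_y$, and $y<x$ implies $f_y<f_x$. The three cases are exhaustive and the three conclusions are exclusive, so the converses hold too. This proves ii). Finally, if $f_x<_\pi f_y$, then $x<y$, so (L6) supplies a digit $z$ with $(x,z)\models D^<$. Its value is $\pi$ by uniqueness. Again the case of $D^>$ is the same.
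\end{proof}

\begin{cor}
\label{corlin}
For $\ell\leq n$, the claim $\Lin_\ell$ has cost $2^{O(n)}$.
\end{cor}
\begin{proof}
(L5) implies $\Lin_0$, and $\Lin_\ell$ implies $\Lin_{\ell+1}$. Apply Lemma \ref{lemuniform} at each step.
\end{proof}

\subsection{Descending through the Levels}

\begin{dfn}
Let $\ell\leq n$ and $\ell\leq h\leq n+2$. The claim $\Inv_{\ell,h}(A)$ says the following, using five new parameters: if $x,x'$ are $\ell$-rows with $\room^1_h$, both $\approx$ to an $\ell$-column $z$, and $y,y'$ are any worlds with $\room^2_h$, then $(x,y)\models A$ implies $(x',y')\models A$. The claim $\Ext_\ell(A)$ is $\atroot(\Min_\ell(A)\land\Max_\ell(A))$.
\end{dfn}

Under $\Lin_\ell$ and $\Inv_{\ell,h}(A)$, the truth of $A$ at such points $(x,y)$ depends only on $\val(x)$. Let $\|A\|$ be the set of values for which it is true. The roots and their successors have $\room^t_h$. So $\Ext_\ell(A)$ says exactly that $\|A\|$, if non-empty, has a least and a greatest element.

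We use two operations on formulae. The first lowers the level without adding satisfaction operators, but it needs more room. For $A$ at level $\ell+1$ and $*\in\{<,>\}$, put
\[
 A^*\coloneqq\langle2,\ell+1\rangle\Bigl(\langle1,\ell+1\rangle(\veq\land A)\land[2]\bigl(\vlt\to\neg\langle1,\ell+1\rangle(D^*\land A)\bigr)\Bigr).
\]
Let also $B_\ell\coloneqq @_b(\lev^2_\ell\land\vlt)$, where $b$ is a new parameter.

\begin{lem}
\label{lemjump}
Let $\ell+1\leq h\leq n$. The claims $\Lin_\ell$ and $\Inv_{\ell+1,h}(A)$ imply $\Inv_{\ell,h+2}(A')$ for each $A'\in\{A^<,A^>,\top,B_\ell\}$. Together with the four claims $\Ext_\ell(A')$, they imply $\Ext_{\ell+1}(A)$.
\end{lem}
\begin{proof}
Let $O$ be the order of level $\ell$. If $b$ names an $\ell$-column, then $B_\ell$ defines the values below that of $b$. Otherwise it is false everywhere. So invariance is clear for $B_\ell$ and $\top$.

For $f\in\|A\|$, put
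\[
 Z(f)=\{\pi\in O\mid g<_\pi f\text{ for some }g\in\|A\|\}.
\]
Evaluate $A^<$ at $(w,y_0)$, where $w$ is an $\ell$-row and both worlds have $\room^t_{h+2}$. Both have successors with all values of level $\ell+1$. By (L2), both occurrences of $A$ are evaluated at worlds with $\room^t_h$. At an $(\ell+1)$-column $y$ seen from $y_0$, the first conjunct thus says that $f_y\in\|A\|$. By Lemma \ref{lemvalues} iii), the second says that $Z(f_y)$ has no element above $\val(w)$. Hence $A^<$ is invariant, and
\[
 \|A^<\|=\{\pi\in O\mid\pi\text{ is an upper bound of }Z(f)\text{ for some }f\in\|A\|\}.
\]

Assume the four claims $\Ext_\ell(A')$, and suppose that $\|A\|$ is non-empty with no least element. Then every $Z(f)$ is non-empty. By $\Ext_\ell(\top)$, the order $O$ has a greatest element, which lies in $\|A^<\|$. So $\|A^<\|$ has a least element $\pi$. Let $\pi$ bound $Z(f)$.

There is $g\in\|A\|$ such that $Z(g)$ lies strictly below $\pi$. Indeed, if $\pi\notin Z(f)$, take $g=f$. Otherwise take $g\in\|A\|$ with $g<_\pi f$. Then $\pi\notin Z(g)$ because $g(\pi)=0$. An element of $Z(g)$ above $\pi$ would belong to $Z(f)$, because $f$ and $g$ agree above $\pi$.

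Since $Z(g)$ is non-empty, there are values below $\pi$. By $\Ext_\ell(B_\ell)$, there is a greatest one. It bounds $Z(g)$, contrary to the choice of $\pi$. For greatest elements, use $A^>$ and exchange the bits $0$ and $1$.
\end{proof}

The second operation restores the room, at the price of two satisfaction operators. For $A$ at level $\ell$, put
\[
 A^\uparrow\coloneqq @_{a_0}\langle2,\ell\rangle\bigl(\veq\land @_{i_0}\langle1,\ell\rangle(\veq\land A)\bigr).
\]

\begin{lem}
\label{lemreset}
The claim $\Lin_\ell$ implies $\Inv_{\ell,\ell}(A^\uparrow)$. The claims $\Lin_\ell$, $\Inv_{\ell,h}(A)$ and $\Ext_\ell(A^\uparrow)$ imply $\Ext_\ell(A)$. The claims $\Lin_n$ and $\Ext_n(p^\uparrow)$ imply $\atroot\Min_n(p)$.
\end{lem}
\begin{proof}
For an $\ell$-row $x$, the formula $A^\uparrow$ holds at $(x,y)$ iff $A$ holds at some pair of successors of the roots which both have level $\ell$ and value $\val(x)$. This depends only on $\val(x)$. If $A$ is invariant, it gives $\|A^\uparrow\|=\|A\|$. Since $p$ is a $1$-label, $\|p^\uparrow\|$ is the set of values of those $n$-rows with $p$ which are successors of the root. This gives the last assertion.
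\end{proof}

When no more satisfaction operators are allowed, we finish by counting.

\begin{lem}
\label{lemcount}
Suppose that $A$ has size $2^{O(n)}$ and $@$-depth at most $2m$, and that $\Inv_{\ell,h}(A)$ has cost $2^{O(n)}$. Then $\Ext_\ell(A)$ has cost $2^{O(n+\tow(\ell)^3)}$.
\end{lem}
\begin{proof}
Write $\exists\varphi$ for $\atroot\dia_1\dia_2\varphi$, and put
\begin{gather*}
 \Num_k\coloneqq\lev^1_k\land\lev^2_k\land\veq,\qquad\Bit\coloneqq\langle1\rangle(\veq\land\one^1),\\
 A'\coloneqq\Num_\ell\land\room^1_h\land\room^2_h\land A.
\end{gather*}
Call $(i,a)$ a \emph{$k$-numeral} if $@_i@_a\Num_k$. At an $(k+1)$-row $x$ and a $k$-column $z$, the formula $\Bit$ says that $f_x(\val(z))=1$. By Lemmas \ref{lemuniform} and \ref{lemvalues} and Corollary \ref{corlin}, the following claims have cost $2^{O(n)}$. Their $@$-depth is at most $2m+2$.
\begin{enumerate}[(a)]
 \item If $\atroot\neg\Min_\ell(A)$, then $\exists A'$.
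 \item If $\atroot\neg\Min_\ell(A)$ and $@_i@_aA'$, then $\exists(A'\land @_a\vlt)$.
 \item For $\ell$-numerals $(i,a),(i',a'),(i'',a'')$, if $@_{i'}@_a\vlt$ and $@_{i''}@_{a'}\vlt$, then $@_{i''}@_a\vlt$.
 \item For $(k+1)$-numerals $(i,a),(i',a')$, if $@_{i'}@_a\neg\veq$, then
 \[
  \exists\bigl(\Num_k\land\neg(@_i\Bit\leftrightarrow @_{i'}\Bit)\bigr).
 \]
 \item For a $(k+1)$-numeral $(i,a)$ and $k$-numerals $(j,b),(j',b')$, if exactly one of $@_i@_b\Bit$ and $@_i@_{b'}\Bit$ holds, then $@_{j'}@_b\neg\veq$.
\end{enumerate}
Applying one of these implications to premises on the branch takes size $2^{O(n)}$ and leaves one open branch.

Call a list of numerals $(i_u,a_u)$ \emph{injective} if $@_{i_v}@_{a_u}\neg\veq$ is on the branch for all $u<v$. Starting from $\atroot\neg\Min_\ell(A)$, claims (a)--(c) and the diamond rules give $\tow(\ell)+1$ numerals of level $\ell$ with $@_{i_v}@_{a_u}\vlt$ for $u<v$. Cuts on $\veq$, whose positive sides close at once, make this list injective. The case of $\Max_\ell(A)$ is symmetric.

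Suppose that we have an injective list of $M=\tow(k+1)+1$ numerals of level $k+1$. For each pair of them, introduce a $k$-numeral $(j,b)$ by (d). Cut on $\Bit$ at all the pairs $i_u,b$. These are at most $M^3$ cuts, and each resulting branch determines a binary matrix with $M$ rows. If two rows coincide, the conclusion of (d) closes the branch. Otherwise, as $M>2^{\tow(k)}$, the matrix has at least $\tow(k)+1$ different columns. By (e), we obtain an injective list of that many $k$-numerals.

At level $0$, an injective list of length two contradicts (L5). In all we create $2^{O(\tow(\ell)^3)}$ cases, and use $O(\tow(\ell)^2)$ claims in each.
\end{proof}

\begin{thm}[upper bound]
\label{thmupper}
Let $m\geq1$, $0\leq\ell_0\leq n$ and $n-\ell_0<(3/2)^m$. Then $\beta_n$ has a $(2m+2)$-proof of size $2^{O(n+\tow(\ell_0)^3)}$. In particular, $\beta_n$ is valid and has an $O(\log n)$-proof of size $2^{O(n)}$.
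\end{thm}
\begin{proof}
We define a sequence of pairs $(\ell,h)$, each with a set of formulae. Start with $(n,n)$ and $\{p^\uparrow\}$, and stop as soon as $\ell=\ell_0$.
\begin{itemize}
 \item If $h\leq n$, pass to $(\ell-1,h+2)$. The new set consists of $\top$, $B_{\ell-1}$ and the formulae $A^<,A^>$ for $A$ in the old set.
 \item If $h>n$, pass to $(\ell,\ell)$ and replace each $A$ by $A^\uparrow$.
\end{itemize}
We always have $\ell\leq h\leq n+2$. There are at most $2n$ steps, so all formulae have size $2^{O(n)}$.

Unless the sequence stops, a pair $(\ell,\ell)$ is followed by $\lfloor(n-\ell)/2\rfloor+1$ steps of the first kind. They multiply $n-\ell+1$ by at least $3/2$. Hence $\ell_0$ is reached with at most $m$ uses of $\uparrow$, including the initial one, and all formulae have $@$-depth at most $2m$. The corresponding claims $\Inv$ and $\Ext$ have $@$-depth at most $2m+2$.

We now use Lemma \ref{lemuniform} with Lemmas \ref{lemjump} and \ref{lemreset} and Corollary \ref{corlin}. Going forwards through the sequence, each step multiplies our bound on the cost of the claims $\Inv_{\ell,h}(A)$ by a constant. So they all have cost $2^{O(n)}$. Lemma \ref{lemcount} then bounds the cost of $\Ext_{\ell_0}(A)$ for the last set. Going backwards, each step multiplies the bound for the claims $\Ext_\ell(A)$ by a constant. Thus $\atroot\Min_n(p)$ has cost $2^{O(n+\tow(\ell_0)^3)}$.

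The rules $[\neg\neg]$ and $[\land]$ turn $\atroot\neg\beta_n$ into a regular branch containing $\atroot\neg\Min_n(p)$, which this claim closes. For the last assertion, take $\ell_0=0$ and the least $m\geq1$ with $(3/2)^m>n$.
\end{proof}

\section{Lower Bound}
\label{seclower}

We turn a proof of $\beta_n$ into a winning strategy in a game on a Boolean circuit. We then remove from the circuit all gates which come from cut formulae. If the proof is small, the resulting strategy is too fast.

\subsection{A Game on Circuits}

\begin{dfn}
A \emph{circuit} is a finite acyclic system of \emph{gates}. A \emph{literal} is a gate $g$ or its complement $\bar g$. Each gate is either a variable or a disjunction of a possibly empty set of literals, called its \emph{inputs}. A set of literals is \emph{contradictory} if it contains some $\bar g$ together with $g$ or with an input of $g$.

The \emph{game} on a circuit starts with one asserted literal, the \emph{hypothesis}. In each move, Prover asks about a gate $g$. Adversary asserts $\bar g$ or $g$. If he asserts a disjunction $g$, he must also assert one of its inputs, the \emph{witness}. Prover wins when the set of asserted literals is contradictory.

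A \emph{layer of width $\mu$} is a set $T$ of disjunctions, not containing the gate of the hypothesis, partitioned into \emph{blocks} of size at most $\mu$ so that any gate with an input from a block belongs to that block.
\end{dfn}

There is no bound on the depth of a block other than its size. This is what will allow cut formulae of arbitrary modal depth.

\begin{lem}
\label{lemlayer}
If Prover can win in $q$ moves on a circuit $\mathcal C$, and $T$ is a layer of width $\mu$, then she can win in $q2^{\mu q}$ moves on $\mathcal C\setminus T$. In particular, if $q,\mu\leq\tow(k)$ and $k\geq3$, then $\tow(k+2)$ moves suffice.
\end{lem}
\begin{proof}
A set $K$ of literals of $\mathcal C\setminus T$ determines a valuation $\nu_K$ of $T$: a gate is true iff one of its inputs is in $K$ or is a literal of $T$ true under $\nu_K$. List each block with inputs first, and read its valuation as a binary number with the first gate most significant. Call this number the \emph{state} of the block. If $K$ grows, no state decreases. Indeed, the first gate of a block which changes its value can only change from false to true.

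Prover plays on $\mathcal C\setminus T$ in rounds. At the start of a round, let $K$ be the set of literals asserted so far. She chooses a witness for each gate true under $\nu_K$, as in the definition of $\nu_K$, keeping her earlier choices in blocks whose state has not changed. Then she simulates $q$ moves of her old strategy from the beginning. She answers questions about $T$ herself, by $\nu_K$ and the chosen witnesses. She passes any other question to Adversary, unless he has answered it before, in which case she repeats his answer.

Let $K'$ be the set of literals asserted in the real game after the round, and suppose that it is not contradictory. Every literal of the simulated play is in $K'$ or is true under $\nu_K$. The simulated play is contradictory. So it contains $\bar g$ for some $g\in T$ with an input in $K'$. The literal $\bar g$ can only have come from a question about the block of $g$. The state of this block changes, because $g$ is true under $\nu_{K'}$.

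Attach to each simulated move the state of the block asked about, or $0$ if the gate is outside $T$. The next round repeats this one until the first question about a block whose state has changed. There is such a question, and its state has increased. So the sequence of $q$ states increases lexicographically from round to round. Hence there are at most $2^{\mu q}$ rounds. The last assertion follows from $X2^{X^2}\leq2^{2^X}$ for $X\geq16$.
\end{proof}

\subsection{From Tableaux to Strategies}

Our circuits evaluate formulae in the models of Definition \ref{defmodel}, with $p$ left open. They share variable gates $p_v$, for $v<\tow(n)$, and an empty disjunction $\mathbf0$.

\begin{dfn}
Let $\chi$ be a formula, and let $\sigma$ assign worlds of $\mathfrak F$ to its nominals. The \emph{copy} of $(\chi,\sigma)$ has a literal $[\psi,x,y]$ for each occurrence of a subformula $\psi$ in $\chi$ and each point $(x,y)$:
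\begin{itemize}
 \item $[p,(1,n,v),y]=p_v$. In all other atomic cases, the truth value under $\sigma$ does not depend on $\theta$. The literal is $\bar{\mathbf0}$ if the atom is true and $\mathbf0$ if it is false.
 \item $[\neg\psi,x,y]$ is the complement of $[\psi,x,y]$.
 \item $[@_i\psi,x,y]=[\psi,\sigma(i),y]$ and $[@_a\psi,x,y]=[\psi,x,\sigma(a)]$.
 \item $[\dia_1\psi,x,y]$ is a new gate whose inputs are the $[\psi,x',y]$ for successors $x'$ of $x$. The case of $\dia_2$ is symmetric.
 \item $[\psi\land\psi',x,y]$ is the complement of a new gate whose inputs are the complements of $[\psi,x,y]$ and $[\psi',x,y]$.
\end{itemize}
In the last two cases, the new gate is \emph{located} at $(x,y)$. Its \emph{stage} is the number of satisfaction operators above its occurrence in $\chi$. Different copies have disjoint sets of new gates.

The hypothesis is the literal $[\neg\beta_n,o,o]$ in a separate copy of $\neg\beta_n$. Let $\mathcal C_0$ consist of the shared gates and the gates reached from the hypothesis by following inputs. For a proof $\mathcal T$ of $\beta_n$, let $\mathcal C_{\mathcal T}$ consist of $\mathcal C_0$ and the copies of $(\chi,\sigma)$ for all cut formulae $\chi$ of $\mathcal T$ and all $\sigma$.
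\end{dfn}

\begin{lem}
\label{lemstrategy}
If $\mathcal T$ has size $s$, then Prover can win on $\mathcal C_{\mathcal T}$ in $5s$ moves.
\end{lem}
\begin{proof}
Prover follows a branch of $\mathcal T$ and builds an assignment $\sigma$ of its nominals, starting with $\sigma(i_0)=\sigma(a_0)=o$. Say that a literal \emph{represents} $\psi$ at $(x,y)$ if it is $[\psi,x,y]$ in a copy whose assignment is contained in $\sigma$, or if $\psi=\neg\psi'$ and its complement represents $\psi'$ there. Until she has won, she maintains two conditions. For each node $@_i@_a\psi$, some asserted literal represents $\psi$ at $(\sigma(i),\sigma(a))$. All other nodes are true under $\sigma$.
\begin{itemize}
 \item For $[\neg\neg]$, $[@_t]$, $[\neg @_t]$ and $[Id_t]$, the literal of the premise represents the conclusion. The rules $[\neg_t]$ and $[Id'_t]$ have true conclusions.
 \item For $[\land]$ and $[\neg\dia_t]$, some $\bar g$ is asserted, and the conclusions are represented by complements of inputs of $g$. She asks about their gates. Adversary asserts these complements or loses.
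 \item For $[\neg\land]$ and $[\dia_t]$, a disjunction is asserted. She asks about it. The witness determines the side of the split or the world assigned to the new nominal.
 \item For $[Red_t]$, the literal is $\bar{\mathbf0}$ or $\mathbf0$. In the first case the conclusion is true. In the second she wins by asking about $\mathbf0$.
 \item For a cut on $\chi$ at $i,a$, she extends $\sigma$ arbitrarily to any new nominals, asks about the gate of $[\chi,\sigma(i),\sigma(a)]$ in the appropriate copy, and follows the answer.
\end{itemize}
This takes at most $2s$ moves. True nodes cannot close a branch. So at the end there are literals $\lambda,\lambda'$ representing the same $\psi$ at the same point, such that $\lambda$ and the complement of $\lambda'$ are asserted.

She now descends through $\psi$. Negations and satisfaction operators need no move. At a conjunction or a diamond, there are corresponding gates $g,g'$ with $g$ and $\bar g'$ asserted. She asks about $g$, and then about the gate of the input of $g'$ corresponding to the witness. Unless she has won, this gives the same situation for a proper subformula. At an atom we have $\lambda=\lambda'$, and she has won. The descent takes at most $2s$ moves.
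\end{proof}

\begin{lem}
\label{lemadversary}
For $n\geq2$, Prover cannot force a win on $\mathcal C_0$ in $\tow(n-1)-2$ moves.
\end{lem}
\begin{proof}
Let $G$ be the gate at $(o,o)$ for the consequent of $\Min_n(p)$. For $\theta<\tow(n)$, let $\nu_\theta$ evaluate $\mathcal C_0$ with $p_v$ true iff $v\geq\theta$, except that $G$ is declared false. By Lemma \ref{lemmodel}, the hypothesis is true under every $\nu_\theta$. An input of $G$ at $(o,y)$ is true under $\nu_\theta$ only if $\theta$ is the value of $y$.

We show that for each gate there is a number $v$ such that one answer, including its witness, is true for all $\theta<v$, and one answer is true for all $\theta>v$. This is clear if at most one variable gate is reached from the gate by following inputs. Since $\beta_n$ has no satisfaction operators, that covers all gates located at $(x,y)$ with $x\neq o$. It also covers the gates of $\square_2^e\Loc_n$ evaluated at $(o,o)$, since $p$ occurs there under no $\dia_1$. The following gates remain.
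\begin{itemize}
 \item The gates at $(o,y)$ below $G$, where $y$ has value $v$. Both $\langle1,n\rangle(p\land\veq)$ and $\langle1,n\rangle(p\land\vlt)$ are false for $\theta>v$. For $\theta<v$ they are true, with witnesses at $(1,n,v)$ and $(1,n,v-1)$. So the inputs of the gates for the conjunctions above them are also constant on each side of $v$.
 \item The gate for $\langle1,n\rangle p$ at $(o,o)$. It is always true, with witness at $(1,n,\tow(n)-1)$.
 \item The gate $G$, the outermost gates of $\square_1^d\square_2^e\Loc_n$ for $d\geq1$, and the gates for the conjunctions which assemble $\Ax_n$ and $\neg\beta_n$. They are always false.
\end{itemize}

Adversary keeps a set $I$ of numbers $\theta$ such that all asserted literals are true under $\nu_\theta$. Initially $|I|=\tow(n)$. For each question he keeps the larger of the parts of $I$ below and above $v$, and gives the corresponding answer. This divides $|I|+1$ by at most two. After $\tow(n-1)-2$ moves we still have $|I|\geq2$. The asserted literals could be contradictory only by containing an input of $G$, and no such input is true for two values of $\theta$.
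\end{proof}

\subsection{Removing the Cut Formulae}

\begin{thm}[lower bound]
\label{thmlower}
Let $r\geq0$ and $n\geq12^{r+2}$. Every $r$-proof of $\beta_n$ has size greater than $\tow(n-12^{r+2})$.
\end{thm}
\begin{proof}
Suppose that $\mathcal T$ is an $r$-proof of size $s\leq\tow(n-12^{r+2})$. For $1\leq J\leq12^{r+2}$, put $X=\tow(n+4-J)$. Then $s\leq X$ and $X\geq2^{16}$, so Lemma \ref{lemmodel} gives
\begin{equation}
\label{eqwidth}
 sN(J)^2\leq4X^9\leq2^X=\tow(n+5-J).
\end{equation}

We remove the gates of $\mathcal C_{\mathcal T}\setminus\mathcal C_0$ by stages $\rho=0,1,\dots,r$. A copy has at most $s$ gates at each point. The inputs of a gate are literals of shared gates or of gates of the same copy whose stage is at least as large. An input of the same stage is located at the same point, or at a point obtained by moving one coordinate to a successor. Such a move raises the depth of that coordinate by one.

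Fix $\rho$, put $J=12^{r+1-\rho}$, and suppose that the earlier stages have been removed and that Prover can win in
\begin{equation}
\label{eqstart}
 \tow(n+5-11J)
\end{equation}
moves. For $\rho=0$ this holds by Lemma \ref{lemstrategy}. Write $d,e$ for the depths of the two coordinates of the location of a gate. We remove the gates of stage $\rho$ in three phases, applying Lemma \ref{lemlayer} to each layer.
\begin{enumerate}[i)]
 \item For $k=0,\dots,4J-1$, remove the gates with $d+e=k$. A block consists of the gates with the same copy and location. Each of these $4J$ layers has width at most $s$. Afterwards Prover can win in $\tow(n+5-3J)$ moves.

 \item For $k=0,\dots,J-1$, remove the remaining gates with $\min(d,e)=k$. As $d+e\geq4J$, one coordinate has depth $k$ and the other has depth greater than $3J$. A block consists of the gates of one copy which have the same world of depth $k$ in the same dimension. Depths do not decrease along inputs of the same stage. So any remaining gate with an input in this set is itself in the set, and has the same coordinate of depth $k$. We therefore have a layer, of width at most $sN(3J)\leq\tow(n+5-3J)$ by \eqref{eqwidth}. After these $J$ layers, Prover can win in $\tow(n+5-J)$ moves.

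 \item The remaining gates of stage $\rho$ have $d,e\geq J$. They form one layer, with one block for each copy. By \eqref{eqwidth}, its width is at most $sN(J)^2\leq\tow(n+5-J)$. After its removal, Prover can win in $\tow(n+7-J)$ moves.
\end{enumerate}
If $\rho<r$, then $J'=J/12\geq12$ and $n+7-J\leq n+5-11J'$. So \eqref{eqstart} holds for the next stage. If $\rho=r$, then $J=12$, and Prover can win on $\mathcal C_0$ in $\tow(n-5)$ moves. This contradicts Lemma \ref{lemadversary}.
\end{proof}

Recall that $s_r(n)$ is the least size of an $r$-proof of $\beta_n$. It is defined for all $r$, since $\beta_n$ is valid and the cut-free calculus is complete.

\begin{cor}
\label{cormain}
\leavevmode
\begin{enumerate}[i)]
 \item For no fixed $r$ can all proofs with cut be turned into $r$-proofs with an elementary increase in size, even for formulae without nominals and satisfaction operators. In particular, cut elimination is non-elementary.
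 \item Cut formulae of $@$-depth $O(\log n)$ suffice, and cut formulae of $@$-depth $\Omega(\log n)$ are necessary, for proofs of $\beta_n$ of size elementary in $n$.
 \item For each $r\geq4$ and all sufficiently large $n$,
 \[
  \tow(n-12^{r+2})<s_r(n)\leq\tow\bigl(n+3-\lceil(3/2)^{\lfloor r/2\rfloor-1}\rceil\bigr).
 \]
\end{enumerate}
\end{cor}
\begin{proof}
Theorem \ref{thmupper} gives $O(\log n)$-proofs of size $2^{O(n)}$. If $12^{r+2}\leq n/2$, Theorem \ref{thmlower} gives $s_r(n)>\tow(\lfloor n/2\rfloor)$. This proves i) and ii). For the upper bound in iii), apply Theorem \ref{thmupper} with $m=\lfloor r/2\rfloor-1$ and $\ell_0=n+1-\lceil(3/2)^m\rceil$. For large $n$, the resulting size is at most $\tow(\ell_0+2)$.
\end{proof}

\section{Conclusions and Future Work}

The cut-free calculus for HPL proves every valid formula, but its proofs can be non-elementarily longer than proofs with lemmas. For the formulae $\beta_n$, the lemmas which close this gap must nest satisfaction operators without bound, although $\beta_n$ contains none. Several questions remain.

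\subsection{Termination and Proof Size}

Loop-checking is suggested in \cite[Section 7.1]{nishimura} as a route to termination. A mechanism which only restricts or orders the applications of the rules creates no new proofs, so Theorem \ref{thmlower} applies to it. Sharing identical subtrees does not help either. Our argument uses $s$ only as a bound on the length of a branch and on the size of a single formula. Which additional rules make a useful part of the speed-up available to proof search?

\subsection{Can the Bounds Be Sharpened?}

For $\beta_n$, the number of exponentials saved by $@$-depth $r$ grows at a rate between $(3/2)^{r/2}$ and $12^r$, up to constant factors. We have not determined the base. Our short proofs have size $2^{O(n)}$, and we do not know whether $\beta_n$ has tableaux with cut of polynomial size. Moreover, Corollary \ref{cormain} iii) concerns this one family. It leaves open whether other formulae separate two fixed values of $r$ non-elementarily.

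\subsection{Dependent Products}

Lemma \ref{lemvalues} relies on each number having the same digits whatever it is compared with. This fails when the accessibility relation of one dimension depends on the other coordinate. The cost of cut elimination for the dependent calculi of \cite[Section 6]{nishimura} is therefore not settled by our results.

\end{document}
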